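# A SHORT PROOF OF THE LAGRANGE MULTIPLIER RULE FOR MINIMIZING SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Key words:** equality constraints, Lagrange multipliers, minimizing sequence, Ekeland's principle, Brouwer's theorem.

**AMS Mathematics Subject Classification:** 49K27.

**Abstract.** Consider a minimization problem on a Banach space with finitely many equality constraints and Fréchet differentiable data. Suppose that the objective is bounded below on the admissible part of a ball with an admissible center. Arutyunov and Zhukovskiy showed that the ball contains an admissible point at which the derivative of the Lagrange function satisfies an explicit bound. We give a short direct proof of their theorem, which needs no covering property of mappings and no known multiplier rule. The proof also removes the factor $1+\varepsilon$ from the bound.

## 1 Introduction

Throughout, $X$ is a real Banach space, $\|\cdot\|_*$ is the norm of its dual $X^*$, and $B_X(x,r):=\{y\in X:\|y-x\|\le r\}$. The functions $f_0,f_1,\dots,f_k:X\to\mathbb R$ are Fréchet differentiable, and their derivatives may be discontinuous. With the problem

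$$f_0(x)\to\min,\qquad f_1(x)=\dots=f_k(x)=0 \tag{1.1}$$

we associate its admissible set $\mathcal M$ and its Lagrange function

$$L(x,\lambda):=\sum_{i=0}^k\lambda_if_i(x),\qquad \lambda=(\lambda_0,\dots,\lambda_k)\in\mathbb R^{k+1}.$$

At a local solution of (1.1), the derivative $\partial L/\partial x$ vanishes for some $\lambda\ne0$. Arutyunov and Zhukovskiy [1, Theorem 2.1] found a quantitative substitute for this rule that does not require a solution to exist. Their proof, the only one known to us in this generality, rests on a nonlocal directional covering lemma for the mapping $(f_0,\dots,f_k)$. Here we prove their theorem, with the sharp constant, by an argument that uses the derivatives at a single point.

The ideas we combine are classical. The closest earlier argument is that of Ekeland [3, Section 3], who applied his variational principle on the admissible set and then differentiated along that set. He assumed that the constraints are continuously differentiable and regular. The use of Brouwer's theorem to dispense with continuity of derivatives in multiplier rules is known from the work of Halkin [4]; see [2] and [7] for later versions and for the related proof by Michel. Lemma 3.1 below is a form of Ekeland's principle with a strict inequality, and the same observation occurs in [5, proof of Lemma 8]. Lemma 3.2 is an elementary instance of the multiplier rules for mixed differentiable and Lipschitz data (compare [6]). We claim no novelty for either lemma, and we prove both in full. Our contribution is the resulting proof of the theorem of [1] and the removal of $\varepsilon$.

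## 2 Main results

For $x_0\in\mathcal M$ and $R>0$, let $\gamma(x_0,R)$ be the infimum of $f_0$ over $\mathcal M\cap B_X(x_0,R)$. We use Euclidean norms on $\mathbb R^k$ and $\mathbb R^{k+1}$. This choice is immaterial, since (2.1) below is positively homogeneous in $\lambda$.

**Theorem 2.1.** *Let $x_0\in\mathcal M$, $R>0$ and $\gamma(x_0,R)>-\infty$. Then there are $\widehat x\in\mathcal M$ and $\lambda\in\mathbb R^{k+1}$ with*

$$\|\widehat x-x_0\|<R,\qquad f_0(\widehat x)\le f_0(x_0),\qquad \|\lambda\|=1,\qquad\lambda_0\ge0,$$

$$\left\|\frac{\partial L}{\partial x}(\widehat x,\lambda)\right\|_*\le\lambda_0\,\frac{f_0(x_0)-\gamma(x_0,R)}{R}. \tag{2.1}$$

This contains [1, Theorem 2.1]. That theorem has the same hypotheses, places $\widehat x$ in the closed ball, and has an extra factor $1+\varepsilon$, with $\varepsilon>0$ arbitrary, on the right of (2.1).

No factor $c<1$ can be inserted there. Indeed, let $f_0,\dots,f_k$ be the coordinate functions on $X=\mathbb R^{k+1}$. Then the left side of (2.1) equals $1$, and the right side equals $\lambda_0\le1$.

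The rule for minimizing sequences [1, Theorem 2.2] is a consequence of Theorem 2.1.

**Theorem 2.2.** *If $\mathcal M\neq\emptyset$ and $m:=\inf_{\mathcal M}f_0>-\infty$, then there are points $x^n\in\mathcal M$ and unit vectors $\lambda^n\in\mathbb R^{k+1}$ for which*

$$f_0(x^n)\to m,\qquad\left\|\frac{\partial L}{\partial x}(x^n,\lambda^n)\right\|_*\to0 .$$

The proof of Theorem 2.1 has two steps. Let $a$ be the fraction on the right of (2.1). First, completeness gives an admissible point $\widehat x$ in the open ball from which $f_0$ cannot locally decrease along $\mathcal M$ at a rate greater than $a$. Second, if the constraints are regular at $\widehat x$, then every solution of the linearized constraints is tangent to $\mathcal M$. Hence $f_0'(\widehat x)$ has norm at most $a$ on the space of these solutions, and (2.1) is the dual form of this bound.

In [1], the fixed point argument is carried out, with explicit constants, inside the verification of a Caristi-like condition on an auxiliary set. This gives the covering lemma. The theorem then follows by contradiction and separation, after the multiplier rule for differentiable data has been invoked to exclude the case $f_0(x_0)=\gamma(x_0,R)$. Choosing $\widehat x$ first makes the covering constant, the covering lemma and this appeal to the multiplier rule unnecessary.

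## 3 Auxiliary assertions

We use only the following three textbook results.

* *Cantor's theorem.* In a complete metric space, a decreasing sequence of nonempty closed sets with diameters tending to zero has exactly one common point.
* *Brouwer's theorem.* A continuous mapping of the closed unit ball $D\subset\mathbb R^k$ into itself has a fixed point.
* *The Hahn–Banach theorem.* A bounded linear functional on a subspace of $X$ extends to $X$ with the same norm.

**Lemma 3.1.** *Let $K\subset X$ be closed, let $f_0$ be bounded below on $K$, and let $a>0$. For $x\in K$ put*

$$S(x):=\{y\in K:\ f_0(y)+a\|y-x\|<f_0(x)\}. \tag{3.1}$$

*If $x_0\in K$ and $S(x_0)\ne\emptyset$, then $S(\widehat x)=\emptyset$ for some $\widehat x\in S(x_0)$.*

*Proof.* By the triangle inequality and the continuity of $f_0$,

$$y\in S(x)\quad\Longrightarrow\quad\overline{S(y)}\subset S(x). \tag{3.2}$$

As long as $S(x_n)\neq\emptyset$, choose $x_{n+1}\in S(x_n)$ with $f_0(x_{n+1})<\inf_{S(x_n)}f_0+2^{-n}$. If the process stops, its last point serves as $\widehat x$.

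Suppose it does not stop. Every $y\in S(x_{n+1})$ belongs to $S(x_n)$, so

$$a\|y-x_{n+1}\|<f_0(x_{n+1})-f_0(y)<2^{-n}.$$

Thus the diameters of the sets $S(x_n)$ tend to zero. Since $\overline{S(x_{n+1})}\subset S(x_n)$, Cantor's theorem shows that $\bigcap_nS(x_n)$ consists of one point $\widehat x$. By (3.2), $S(\widehat x)\subset\bigcap_nS(x_n)=\{\widehat x\}$. But $\widehat x\notin S(\widehat x)$, so $S(\widehat x)=\emptyset$. □

**Lemma 3.2.** *Let $\widehat x\in\mathcal M$ and $a\ge0$ satisfy*

$$f_0(x)+a\|x-\widehat x\|\ge f_0(\widehat x)\quad\text{for all }x\in\mathcal M\text{ near }\widehat x. \tag{3.3}$$

*Then $\left\|\frac{\partial L}{\partial x}(\widehat x,\lambda)\right\|_*\le a\lambda_0$ for some unit vector $\lambda$ with $\lambda_0\ge0$.*

*Proof.* Put $G:=(f_1,\dots,f_k)$, $A:=G'(\widehat x)$ and $\ell:=f_0'(\widehat x)$. If $AX\ne\mathbb R^k$, take $\lambda_0=0$ and let $(\lambda_1,\dots,\lambda_k)$ be a unit vector orthogonal to $AX$. Otherwise choose a linear mapping $E:\mathbb R^k\to X$ with $AE=I$.

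Fix $h\in\ker A$. For $t>0$ define the continuous mapping

$$\Phi_t(u):=u-t^{-1}G\big(\widehat x+t(h+Eu)\big),\qquad u\in D.$$

We have $G(\widehat x)=0$ and $A(h+Eu)=u$, and the set $h+ED$ is bounded. So the differentiability of $G$ at $\widehat x$ gives $\Phi_t\to0$ uniformly on $D$ as $t\downarrow0$. For small $t$, therefore, $\Phi_t$ maps $D$ into itself and has a fixed point $u_t$ by Brouwer's theorem. Moreover, $u_t=\Phi_t(u_t)\to0$.

Put $h_t:=h+Eu_t$. Then $h_t\to h$, and the fixed point equation says that $\widehat x+th_t\in\mathcal M$. By (3.3),

$$\ell(h)=\lim_{t\downarrow0}\frac{f_0(\widehat x+th_t)-f_0(\widehat x)}{t}\ge-a\|h\|.$$

The same holds for $-h$, so $|\ell(h)|\le a\|h\|$ on $\ker A$.

By the Hahn–Banach theorem, some $p\in X^*$ with $\|p\|_*\le a$ agrees with $\ell$ on $\ker A$. Since $x-EAx\in\ker A$ for every $x\in X$,

$$p-\ell=(p-\ell)EA=\sum_{i=1}^k\mu_if_i'(\widehat x),$$

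where $\mu=(\mu_1,\dots,\mu_k)$ represents the functional $(p-\ell)E$ on $\mathbb R^k$. Hence $\frac{\partial L}{\partial x}(\widehat x,(1,\mu))=p$, and we may take $\lambda:=(1,\mu)/\|(1,\mu)\|$. □

## 4 Proofs of the main results

*Proof of Theorem 2.1.* Define $S$ by (3.1) with

$$K:=\mathcal M\cap B_X(x_0,R),\qquad a:=\frac{f_0(x_0)-\gamma(x_0,R)}{R}\ge0 .$$

The set $K$ is closed because the constraints are continuous. If $S(x_0)=\emptyset$, put $\widehat x:=x_0$. Otherwise $x_0$ does not minimize $f_0$ on $K$, so $a>0$, and Lemma 3.1 gives $\widehat x\in K$ with $S(\widehat x)=\emptyset$ and

$$a\|\widehat x-x_0\|<f_0(x_0)-f_0(\widehat x)\le aR.$$

In both cases $f_0(\widehat x)\le f_0(x_0)$ and $\|\widehat x-x_0\|<R$. Thus $K$ contains all points of $\mathcal M$ near $\widehat x$, and $S(\widehat x)=\emptyset$ implies (3.3). Lemma 3.2 supplies the required $\lambda$. □

*Proof of Theorem 2.2.* We argue as in [1]. Apply Theorem 2.1 with $R=1$ at an admissible point where $f_0\le m+1/n$. The resulting $x^n$ and $\lambda^n$ satisfy $m\le f_0(x^n)\le m+1/n$ and $\left\|\frac{\partial L}{\partial x}(x^n,\lambda^n)\right\|_*\le1/n$. □

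**Remark.** The use of Brouwer's theorem is not excessive: Theorem 2.1, even with the factor $1+\varepsilon$, implies it in a few lines. Suppose that a bounded smooth mapping $T:\mathbb R^k\to\mathbb R^k$ has no fixed point. On $X=\mathbb R\times\mathbb R^k$ define $f_0$ and $G=(f_1,\dots,f_k)$ by

$$f_0(s,y):=s,\qquad G(0,y):=y,\qquad G(s,y):=y-s^2T(y/s^2)\quad(s\ne0).$$

Since $G(s,y)=y+O(s^2)$ uniformly in $y$, the mapping $G$ is differentiable everywhere, and the derivative of $(f_0,G)$ at the origin is the identity. Also $\mathcal M=\{0\}$. So (2.1) forces $\lambda=0$, a contradiction.

Now let $\Phi:D\to D$ be continuous, and let $P$ be the nearest point projection of $\mathbb R^k$ onto $D$. The mollifications of $\Phi\circ P$ are smooth, take values in $D$, and converge to $\Phi$ uniformly on $D$. By the above they have fixed points in $D$, and any cluster point of these is fixed by $\Phi$.
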